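\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\renewcommand{\i}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Decompounding without single summands:\\ a modular inverse in the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random sums \(X=\xi_1+\dots+\xi_N\) in which the count \(N\) is recorded but never equals one. We ask how well the density of \(\xi\) can be estimated when its characteristic function is allowed to vanish. The answer is arithmetic. List the possible values of \(N\) in increasing order. Let \(m\) be the value at which their greatest common divisor drops to one, let \(g\) be the greatest common divisor of the earlier values, and let \(k\) be the least positive integer with \(km\equiv\pm1\pmod g\). For densities of smoothness \(\beta\), the minimax mean squared error at a point is of exact order
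\[
n^{-2\beta/(2m(1+\beta)-1/k)}.
\]
A single data-driven estimator attains the minimax rate, without logarithmic loss, on all classes with polynomial or exponential Fourier decay. The formula extends to hidden counts drawn from several known distributions, where \(m\) and \(g\) are read off from the cusp traced by the generating functions.
\end{abstract}

\noindent\textit{Keywords:} compound models, decompounding, grouped data, minimax rates, adaptation.

\section{Introduction}
Let \(\xi_1,\xi_2,\dots\) be independent real random variables with a common density \(p\) and characteristic function \(\phi\). Let \(N\ge1\) be an integer-valued random variable independent of them, and put
\[
X=\xi_1+\dots+\xi_N .
\]
Recovering \(p\) from \(n\) copies of \(X\) is known as decompounding. Most of the literature concerns Poisson counts; see Buchmann and Gr\"ubel (2003), van Es et al.\ (2007) and Coca (2018). General counts were treated by B{\o}gsted and Pitts (2010) and by Belomestny, Morozova and Panov (2024), referred to below as BMP. Under conditions that include \(\P(N=1)>0\), BMP obtain the pointwise mean squared error \(n^{-2\beta/(2\beta+1)}\) when \(|\phi(u)|\lesssim|u|^{-1-\beta}\). They illustrate the difficulty of the case \(\P(N=1)=0\) by an example with a constant count \(N=l\). There, a piece of \(\phi\) is multiplied by an \(l\)-th root of unity with no effect on the law of \(X\).

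The insurance data analysed by BMP contain the number of claims on each policy as well as the amounts. This suggests asking what can be achieved when \(N\) is recorded along with \(X\). If \(\P(N=1)>0\), the record simply reveals some direct observations. Suppose instead that \(N\) never equals one, as happens when individual amounts may not be released. Then each possible value \(l\) of \(N\) determines \(\phi^l\) and leaves its own ambiguity, which the other values have to resolve. We determine the statistical cost of resolving it.

The closest earlier work is on grouped data: Linton and Whang (2002), Meister (2007), Delaigle and Zhou (2015), and Duval and Kappus (2017). These papers take a root of an estimate of \(\phi^l\) and assume that \(\phi\) has no real zeros. This excludes, for instance, uniform densities and equal mixtures of two translates of any density. For a single group size, some such assumption is needed; see Meister (2007), and Prokhorov and Ushakov (2002) for conditions of uniqueness and stability. We know of no minimax result for several group sizes that dispenses with it.

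\medskip
\textit{Contribution.} First, we find the exact minimax rate on the two scales of classes used by BMP and on H\"older balls. No moment condition, symmetry or lower bound on \(|\phi|\) is imposed. The exponent contains a modular inverse. One consequence is that sums of 6 and 7 terms give a faster rate than sums of 5 and 7 terms. Second, on the classes of BMP the rate is attained without knowledge of the smoothness. Third, we show that the same formula holds for hidden counts, when one only knows which of several count distributions produced each observation.

Several of our tools come from elsewhere. Unbiased estimation of polynomials and priors with matching moments are standard in the estimation of nonlinear functionals (Lepski et al., 1999; Cai and Low, 2011). The first of these papers finds a similar fractional correction to the exponent for \(L_r\)-norms with even \(r\). The degree of the first informative moment also governs multi-reference alignment (Bandeira et al., 2020). Thresholding an estimated denominator follows Neumann (1997). Our least favourable densities are many-frequency versions of the example in Section~5 of BMP.

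\medskip
\textit{Structure.} Section~\ref{sec:main} presents the estimator, a nonasymptotic bound, examples and the minimax rates. Section~\ref{sec:hidden} treats hidden counts, and Section~\ref{sec:det} makes the comparison with a constant count. Section~\ref{sec:disc} is a discussion. The proofs are in Section~\ref{sec:proofs}, apart from one lemma on mixtures, which is in the appendix.

\section{Main results}\label{sec:main}
We observe \(n\) independent copies \((N_i,X_i)\) of \((N,X)\). The probabilities \(\mathtt p_l=\P(N=l)\) are known and fixed. Put \(S=\{l:\mathtt p_l>0\}\), and assume in this section that
\begin{equation}\label{eq:S}
1\notin S,\qquad \gcd S=1 .
\end{equation}
Define \(l_0=\min S\) and
\begin{equation}\label{eq:mgk}
\begin{gathered}
m=\min\{l\in S:\gcd(S\cap[1,l])=1\},\qquad S_-=S\cap[1,m-1],\\
g=\gcd S_-,\qquad k=\min\{j\ge1: jm\equiv\pm1 \ (\mathrm{mod}\ g)\}.
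\end{gathered}
\end{equation}
Then \(2\le l_0<m\) and \(g\ge2\), and \(k\) exists because \(m\) and \(g\) are coprime. Fix a sign \(s\in\{-1,1\}\) and integers \(a_l\) such that
\[
skm+\sum_{l\in S_-}a_l\,l=1 .
\]
Write \(\sg z=z/|z|\), with \(\sg 0=1\). Comparing moduli and arguments gives, wherever \(\phi(u)\ne0\),
\begin{equation}\label{eq:id}
\phi(u)=A(u)\,\phi(su)^{km},\qquad A=|\phi|^{1-km}\prod_{l\in S_-}(\sg\phi^l)^{a_l}.
\end{equation}

We estimate the two factors from separate parts of the data. Let \(n_l\) be the number of indices with \(N_i=l\), and let \(\wh\psi_l\) be the empirical characteristic function of the corresponding \(X_i\). Put
\[
\wh t=|\wh\psi_{l_0}|^{1/l_0},\qquad
\wh A=\wh t^{\,1-km}\prod_{l\in S_-}(\sg\wh\psi_l)^{a_l},\qquad
\wh Q(u)=\binom{n_m}{k}^{-1}\sum e^{\i u(X_{i_1}+\dots+X_{i_k})}.
\]
The last sum runs over the \(k\)-element subsets of \(\{i:N_i=m\}\), so \(\wh Q\) is unbiased for \(\phi^{km}\). Take an even measurable window \(K:\R\to[0,1]\) such that \(I=\{K>0\}\) lies in \([-n,n]\). For a threshold \(\tau>0\), define the real-valued estimator
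\[
\wh p_\tau(x)=\frac1{2\pi}\int e^{-\i ux}K(u)\,\wh A(u)\,\wh Q(su)\,\mathbf 1\{\wh t(u)\ge\tau\}\,du .
\]
It is set to zero outside the event
\[
\mathcal A_n=\{n_l\ge\max(k,n\mathtt p_l/2)\text{ for all }l\in S\cap[1,m]\}.
\]

The smaller sums measure \(|\phi|\) accurately enough to select the threshold. Put
\[
\tau_\circ=n^{-1/(2m-1)},\qquad v(t)=t^2\sum_{j=1}^k(nt^{2m})^{-j},
\]
and note that \(v\) is decreasing. Let
\[
\wh B(\tau)=\int_I\wh t\;\mathbf 1\{\tau_\circ\le\wh t<\tau\}\,du,\qquad
\wh V(\tau)=\int_I v(\wh t\,)\,\mathbf 1\{\wh t\ge\tau\}\,du .
\]
Let \(\wh\tau\) be the smallest minimiser of \(\wh B^2+\wh V\) on the grid \(\{2^j\tau_\circ:j\ge0\}\cap(0,2]\). Our estimator is \(\wh p=\wh p_{\wh\tau}\):
\[
\boxed{\ \{X_i:N_i<m\}\to(\wh t,\wh A,\wh\tau),\qquad \{X_i:N_i=m\}\to\wh Q,\qquad \text{both}\to\wh p.\ }
\]

\subsection{Nonasymptotic bounds}
Write
\[
p_K(x)=\frac1{2\pi}\int e^{-\i ux}K(u)\phi(u)\,du,\qquad B(\tau)=\int_I\min(|\phi(u)|,\tau)\,du .
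\]

\begin{theorem}\label{thm:oracle}
For every bounded density \(p\), every \(x\in\R\) and every \(\tau\in[\tau_\circ,1]\),
\[
\E\bigl(\wh p(x)-p_K(x)\bigr)^2\le C(1+\|p\|_\infty)\Bigl(B(\tau)^2+\tau B(\tau)\sum_{j=1}^k(n\tau^{2m})^{-j}+\frac1n\Bigr),
\]
where \(C\) depends only on the law of \(N\) and on the integers \(a_l\).
\end{theorem}

If \(U\) is the effective frequency range, then \(B(\tau)\) is of order \(U\tau\). The first two terms then balance when \(U(n\tau^{2m})^k=1\). The best threshold therefore has \(\tau^m\) much smaller than \(n^{-1/2}\): the estimator uses frequencies at which \(\phi^m\) lies well below the noise level.

\subsection{Examples}
The rates quoted here are those of Corollary~\ref{cor:rates}(i).

\begin{example}
Let \(N\) be Poisson or geometric, conditioned to be at least \(l_0\ge2\). Then \(m=l_0+1\), \(g=l_0\) and \(k=1\), and \eqref{eq:id} reads \(\phi=\phi^{l_0+1}/\phi^{l_0}\). For \(l_0=2\), the rate is \(n^{-2\beta/(6\beta+5)}\).
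\end{example}

\begin{example}
For \(S=\{6,7\}\), we have \(k=1\), and the rate is \(n^{-2\beta/(14\beta+13)}\). For \(S=\{5,7\}\), we have \(7\equiv2\) and \(14\equiv-1\) modulo 5. Hence \(k=2\), and the rate is the slower \(n^{-2\beta/(14\beta+13.5)}\).
\end{example}

\begin{example}
For \(S=\{2j+1,2j+3\}\), we have \(k=j\), so every positive integer occurs. No two elements of \(S\) need be coprime: \(S=\{10,15,18\}\) gives \((m,g,k)=(18,5,2)\).
\end{example}

\subsection{Minimax rates of convergence}
For a class \(\mathcal F\) of continuous densities, let
\[
R_n(\mathcal F)=\inf_{\wt p}\ \sup_{p\in\mathcal F}\ \sup_{x\in\R}\ \E\bigl(\wt p(x)-p(x)\bigr)^2,
\]
where \(\wt p\) ranges over all estimators. Call \(\Phi:[0,\infty)\to(0,\infty)\) an \emph{envelope} if it is continuous and decreasing, \(\Phi(0)>1\), and
\[
\int_U^\infty\Phi(u)\,du\le C_\Phi\,U\Phi(U),\qquad U\ge1 .
\]
Let \(\mathcal F(\Phi)\) be the class of densities with \(|\phi(u)|\le\Phi(|u|)\) for all \(u\). The classes of BMP, with \(\beta,\gamma,c_\gamma>0\) and \(M>1\), are
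\[
\mathcal C(\beta,M)=\mathcal F\bigl(M(1+u)^{-1-\beta}\bigr),\qquad
\mathcal E(\gamma,M)=\mathcal F\bigl(Me^{-c_\gamma u^\gamma}\bigr).
\]

An envelope is integrable and decreasing, so \(U\Phi(U)\to0\) as \(U\to\infty\). For large \(n\), the equation
\begin{equation}\label{eq:U}
n\,U^{1/k}\,\Phi(U)^{2m}=1
\end{equation}
therefore has a smallest root \(U_n\ge1\), and \(U_n\to\infty\). The bounds below hold for large \(n\), with constants depending on the class and on the law of \(N\).

\begin{theorem}\label{thm:upper}
Take \(K=\mathbf 1_{[-n,n]}\). For every envelope \(\Phi\),
\[
\sup_{p\in\mathcal F(\Phi)}\ \sup_{x\in\R}\ \E\bigl(\wh p(x)-p(x)\bigr)^2\lesssim\bigl(U_n\Phi(U_n)\bigr)^2 .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every envelope \(\Phi\),
\[
R_n(\mathcal F(\Phi))\gtrsim\bigl(U_n\Phi(U_n)\bigr)^2 .
\]
\end{theorem}

Let \(\mathcal H(\beta,M)\) be the class of densities whose H\"older norm of order \(\beta\) on \(\R\), which includes the supremum norm, is at most \(M\).

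\begin{corollary}\label{cor:rates}
For all \(\beta,\gamma>0\) and \(M>1\):
\begin{enumerate}
\item[(i)] \(R_n(\mathcal C(\beta,M))\asymp n^{-2\beta/(2m(1+\beta)-1/k)}\);
\item[(ii)] \(R_n(\mathcal E(\gamma,M))\asymp n^{-1/m}(\log n)^{(2-1/(km))/\gamma}\);
\item[(iii)] \(R_n(\mathcal H(\beta,M))\asymp n^{-2\beta/(2m(1+\beta)-1/k)}\).
\end{enumerate}
\end{corollary}

Formally putting \(m=k=1\) in (i) returns the rate of BMP. The estimator in Theorem~\ref{thm:upper} does not involve \(\Phi\), so it attains all the rates in (i) and (ii) simultaneously. In direct problems, by contrast, adaptation at a point typically costs a logarithmic factor (Brown and Low, 1996). Here the threshold is chosen from data that are conditionally independent of those producing the main stochastic error.

Under integrated loss, the errors at different frequencies cannot cancel, and \(k\) disappears from the rate.

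\begin{theorem}\label{thm:L2}
For \(\beta>0\) and \(M>1\),
\[
\inf_{\wt p}\sup_{p\in\mathcal C(\beta,M)}\E\|\wt p-p\|_{L^2}^2\asymp n^{-(2\beta+1)/(2m(1+\beta))}.
\]
The rate is attained by \(\wh p_\tau\) with \(K=\mathbf 1_{[-n,n]}\) and \(\tau=n^{-1/(2m)}\).
\end{theorem}

\section{The case of hidden \(N\)}\label{sec:hidden}
Now let the count be hidden, as in BMP, and let the data come from several populations with different count distributions. We observe \(n\) copies of \((W,X)\). The label \(W\) takes each of the values \(1,\dots,r\) with positive probability. The pair \((W,N)\) has a known law and is independent of the summands. Put
\[
\mathcal P_w(z)=\E[z^N\mid W=w],\qquad \mathcal P=(\mathcal P_1,\dots,\mathcal P_r).
\]
We assume that the curve \(\mathcal P\) is singular at the origin and nowhere else:
\begin{enumerate}
\item[(H)] \(\E N<\infty\), \(\P(N=1)=0\), the map \(\mathcal P\) is injective on \(\{|z|\le1\}\), and \(\mathcal P'(z)\ne0\) for \(0<|z|\le1\).
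\end{enumerate}

Let \(l_0\) be the least possible value of \(N\), and number the labels so that it can occur when \(W=1\). Near zero, \(\mathcal P_1\) is a constant multiple of \(y^{l_0}\), where \(y=y(z)=z+O(z^2)\) is analytic with real coefficients. In this coordinate, write
\[
\mathcal P(z)=\Gamma(y)=\sum_{l\ge l_0}c_l\,y^l,\qquad c_l=(c_{l,1},\dots,c_{l,r})\in\R^r,
\]
and put \(S=\{l:c_l\ne0\}\). Injectivity forces \(\gcd S=1\). Define \(m,g,k\) from this set by \eqref{eq:mgk}. For \(r=2\), the numbers \(m\) and \(g\) form the last Puiseux pair of the cusp (see Wall, 2004).

\begin{theorem}\label{thm:hidden}
Under \textup{(H)}, for \(\beta>0\) and \(M>1\), the minimax risk based on the pairs \((W_i,X_i)\) satisfies
\[
R_n(\mathcal C(\beta,M))\asymp n^{-2\beta/(2m(1+\beta)-1/k)} .
\]
\end{theorem}

\begin{example}
Let \(G(z)=\alpha z/(1-(1-\alpha)z)\) with \(0<\alpha<1\), and take the two negative binomial laws \(\mathcal P_1=G^5\) and \(\mathcal P_2=G^7\). Then (H) holds, \(y=G/\alpha\) and \(S=\{5,7\}\). The rate is \(n^{-2\beta/(14\beta+13.5)}\), although \(N\) takes every value from 5 onwards.
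\end{example}

\section{The case of deterministic \(N\)}\label{sec:det}
Return to recorded counts. For a constant count, BMP and the literature on grouped data restore identifiability by assuming that \(\phi\) has no real zeros. Let \(\mathcal C^*(\beta,M)\) be the corresponding subclass of \(\mathcal C(\beta,M)\). This assumption alone does not improve the minimax rate.

\begin{proposition}\label{prop:det}
Let \(\beta>0\) and \(M>1\).
\begin{enumerate}
\item[(i)] If \(\gcd S\ge2\), in particular if \(N\) is a constant larger than one, then \(\inf_nR_n(\mathcal C^*(\beta,M))>0\).
\item[(ii)] Under \eqref{eq:S}, \(R_n(\mathcal C^*(\beta,M))\asymp n^{-2\beta/(2m(1+\beta)-1/k)}\).
\end{enumerate}
\end{proposition}

A uniform rate for one group size thus needs a further restriction, such as the lower bound on \(|\phi|\) used in the proof of Theorem~5.1 of BMP. A second, coprime group size removes this need.

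\section{Discussion}\label{sec:disc}
The proofs give each of the three integers a meaning. At the critical amplitude, sums with fewer than \(m\) terms determine \(\phi\) on each frequency band up to a \(g\)-th root of unity \(\omega\). Sums with more than \(m\) terms carry negligible information. Sums with \(m\) terms give a weak measurement of \(\omega^m\), and \(k\) is the least degree of a polynomial in \(\omega^m\) and \(\overline\omega^{\,m}\) that returns \(\omega\). No single root can then be identified, but the sum of the roots over the bands can be estimated, and a value of the density depends only on such a sum.

These are worst-case results for a fixed law of \(N\). We have not determined the rate in the uniform norm, the cost of adaptation over H\"older balls, or the effect of singular points of \(\mathcal P\) away from the origin.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:oracle}}
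We have \(\P(\mathcal A_n^c)\lesssim e^{-cn}\) and \(|p_K|\le n\), so we may work on \(\mathcal A_n\). Let \(\mathcal G\) be generated by all the \(N_i\) and by those \(X_i\) with \(N_i<m\). Then \(\wh t,\wh A,\wh\tau\) are \(\mathcal G\)-measurable. Given \(\mathcal G\), the \(X_i\) with \(N_i=m\) are independent with characteristic function \(\phi^m\).

\textbf{1. Good frequencies.} Write \(t=|\phi(u)|\) and \(\eps=(\tau_\circ/4)^{m-1}\). Call \(u\in I\) good if \(|\wh\psi_l(u)-\phi(u)^l|\le\eps\) for all \(l\in S_-\). Let \(b\le2n\) be the Lebesgue measure of the rest of \(I\). Hoeffding's inequality at each fixed \(u\) and Fubini's theorem give
\[
\E[b\,\mathbf 1_{\mathcal A_n}]\lesssim n\exp(-cn^{1/(2m-1)}).
\]
Hence \(b\) or \(b^2\) times any fixed power of \(n\) has expectation \(O(1/n)\). On \(\{\wh t\ge\tau_\circ\}\), we always have \(|\wh A|\le n^k\) and \(v(\wh t\,)\le kn^k\).

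At a good frequency,
\begin{equation}\label{eq:t}
|\wh t-t|\le\eps^{1/l_0}\le\tau_\circ/4 .
\end{equation}
If also \(\wh t\ge\tau_\circ\), then \(\frac34\wh t\le t\le\frac54\wh t\), and for \(l\in S_-\),
\[
|\wh\psi_l/\phi^l-1|\le\bigl(\tau_\circ/(4t)\bigr)^{m-1}\le\tau_\circ/(4t)\le1/3 .
\]
On this range, \(\wh A/A\) is a Lipschitz function of the ratios \(\wh\psi_l/\phi^l\). Thus \eqref{eq:id} gives
\begin{equation}\label{eq:A}
|\wh A(u)\phi(su)^{km}-\phi(u)|=t\,|\wh A/A-1|\lesssim\tau_\circ\lesssim\min(t,\tau_\circ).
\end{equation}

\textbf{2. Bias.} Split the good frequencies into the sets \(\{\wh t<\tau_\circ\}\), \(\{\tau_\circ\le\wh t<\wh\tau\}\) and \(\{\wh t\ge\wh\tau\}\). Use \eqref{eq:t} on the first two and \eqref{eq:A} on the third. This yields
\[
\bigl|\E[\wh p(x)\mid\mathcal G]-p_K(x)\bigr|\lesssim B(\tau_\circ)+\wh B(\wh\tau)+n^kb .
\]

\textbf{3. Variance.} Given \(\mathcal G\), the estimator is a \(U\)-statistic of order \(k\). Integrating out all but \(j\) arguments of its kernel leaves \(H_j(x_1+\dots+x_j)\), where
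\[
H_j(y)=\frac1{2\pi}\int_{\{\wh t\ge\wh\tau\}}e^{-\i ux}K(u)\wh A(u)\,\phi(su)^{m(k-j)}e^{\i suy}\,du .
\]
A sum of \(j\ge1\) observations has a density bounded by \(\|p\|_\infty\). The variance formula of Hoeffding (1948) and Plancherel's identity give
\begin{align*}
\Var(\wh p(x)\mid\mathcal G)&\lesssim\|p\|_\infty\sum_{j=1}^kn^{-j}\|H_j\|_{L^2}^2\\
&\lesssim\|p\|_\infty\sum_{j=1}^kn^{-j}\int_{I\cap\{\wh t\ge\wh\tau\}}\wh t^{\,2-2km}\,t^{2m(k-j)}\,du
\lesssim\|p\|_\infty\bigl(\wh V(\wh\tau)+n^{2k}b\bigr).
\end{align*}

\textbf{4. The threshold.} Let \(\tau'\) be the grid point in \([\tau,2\tau)\). A good frequency with \(\tau_\circ\le\wh t<\tau'\) has \(\wh t\le2\min(t,\tau)\). A good frequency with \(\wh t\ge\tau'\) has \(t\ge3\tau/4\), and such frequencies have total measure at most \(4B(\tau)/(3\tau)\). Therefore
\[
\wh B(\tau')\le2B(\tau)+b,\qquad \wh V(\tau')\le\frac{4B(\tau)v(\tau)}{3\tau}+kn^kb .
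\]
By definition, \(\wh B(\wh\tau)^2+\wh V(\wh\tau)\le\wh B(\tau')^2+\wh V(\tau')\). Since \(B(\tau_\circ)\le B(\tau)\), taking expectations completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Put \(U=U_n\) and \(\tau=\Phi(U)\). For large \(n\), we have \(U\tau\le1\), so \eqref{eq:U} gives \(n\tau^{2m-1}=1/(\tau U^{1/k})\ge1\). Thus \(\tau\in[\tau_\circ,1]\), \(U\le n\) and \(1/n\le\tau^2\). The envelope condition gives
\[
B(\tau)\lesssim U\tau,\qquad |p_K-p|\lesssim U\tau,\qquad \|p\|_\infty\lesssim1 .
\]
Finally, \(\sum_{j=1}^k(n\tau^{2m})^{-j}=\sum_{j=1}^kU^{j/k}\le kU\). Theorem~\ref{thm:oracle} now gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lb}
\textbf{1. The densities.} Fix \(a\in(0,1/3]\) with \(\Phi(a)\ge1\). Let \(p_0\) be the density with characteristic function \(\phi_0(u)=(1-|u|/a)_+e^{-|u|}\). It is the convolution of a Fej\'er density with a Cauchy density. Put \(U=U_n\), \(J=\lfloor U\rfloor\) and \(\tau=\Phi(U)/2\). By \eqref{eq:U} and \(m\ge3\),
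\begin{equation}\label{eq:J}
J\to\infty,\qquad J\tau\to0,\qquad J(n\tau^{2m})^k\le1,\qquad J^4/n\to0 .
\end{equation}
The last relation holds because \(J^4/n\le(U\Phi(U))^5\) for large \(n\).

For a vector \(\omega=(\omega_1,\dots,\omega_J)\) of \(g\)-th roots of unity, define
\[
T_{l,\omega}(x)=2\tau^l\sum_{j=1}^J\Re\bigl(\omega_j^le^{-2\i ajx}\bigr),\qquad p_\omega=p_0\,(1+T_{1,\omega}).
\]
For large \(n\), the function \(p_\omega\) is nonnegative. Its Fourier transform is
\[
\phi_\omega(u)=\phi_0(u)+\tau\sum_{j=1}^J\bigl(\omega_j\phi_0(u-2aj)+\overline\omega_j\phi_0(u+2aj)\bigr).
\]
At most one term is nonzero at any \(u\), and all terms vanish for \(|u|>U\). Hence \(p_\omega\) is a density in \(\mathcal F(\Phi)\). Powers of \(\phi_\omega\) can be taken term by term, which gives
\begin{equation}\label{eq:conv}
p_\omega^{*l}=p_0^{*l}\,(1+T_{l,\omega}),\qquad l\ge1 .
\end{equation}
Under each density \(p_0^{*l}\), the variable \(2aX\) is uniform modulo \(2\pi\), because \(\phi_0(2aj)=0\) for \(j\ne0\). In particular, \(\int T_{l,\omega}^2\,p_0^{*l}=2J\tau^{2l}\).

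\textbf{2. The priors.} For \(\delta\in[0,1/2]\), let \(\pi_\delta\) make the \(\omega_j\) independent, each equal to the root \(\zeta\) with probability \((1+\delta\Re\zeta)/g\). We compare \(\pi_0\) with \(\pi_\delta\).

For \(l\in S_-\), the density \eqref{eq:conv} does not depend on \(\omega\), since \(g\) divides \(l\). Let \(\Q_\omega\) be the law of \((N,X)\) obtained by deleting \(T_{l,\omega}\) from \eqref{eq:conv} for all \(l>m\). The \(\chi^2\)-divergence of the true law from \(\Q_\omega\) is at most \(2J\tau^{2m+2}=o(1/n)\). So the deletion changes the law of the sample by \(o(1)\) in total variation, uniformly in \(\omega\).

Let \(\Q_*\) be obtained by deleting \(T_{m,\omega}\) as well. Then \(d\Q_\omega/d\Q_*=1+R\,T_{m,\omega}(X)\) with \(R=\mathbf 1\{N=m\}\). By Lemma~\ref{lem:mix}, there is a fixed \(\delta>0\) such that, for large \(n\), the laws of the sample under the two priors are within \(1/2\) in total variation.

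\textbf{3. Separation.} The mean of \(\Re\omega_j\) is \(0\) under \(\pi_0\) and at least \(\delta/2\) under \(\pi_\delta\). The prior means \(\mu_0,\mu_\delta\) of \(p_\omega(0)\) thus differ by at least \(p_0(0)\delta J\tau\). The prior variances are \(O(J\tau^2)=o(J^2\tau^2)\). Write \(\E_0,\E_\delta\) for the joint expectations over \(\omega\) and the sample. For any estimator, step~2 gives
\[
\E_0(\wt p(0)-\mu_0)^2+\E_\delta(\wt p(0)-\mu_\delta)^2\ge(\mu_\delta-\mu_0)^2/4 .
\]
Since \((\wt p(0)-p_\omega(0))^2\ge\frac12(\wt p(0)-\mu)^2-(p_\omega(0)-\mu)^2\) for every \(\mu\), one of the two Bayes risks is at least \(cJ^2\tau^2\).\qed

\subsection{Proof of Corollary~\ref{cor:rates}}
In case (i), equation \eqref{eq:U} gives \(U_n\asymp n^{1/(2m(1+\beta)-1/k)}\), and \(U_n\Phi(U_n)\asymp U_n^{-\beta}\). In case (ii), it gives \(U_n\asymp(\log n)^{1/\gamma}\) and \(\Phi(U_n)^2=n^{-1/m}U_n^{-1/(km)}\).

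For (iii), let \(\Phi(u)=2(1+u)^{-1-\beta}\) and \(U=U_n\). Take \(K(u)=K_0(u/U)\), where \(K_0\) is a smooth window supported in \([-1,1]\) and equal to one near zero. The associated kernel has vanishing moments of all positive orders, so \(|p_K-p|\lesssim U^{-\beta}\) on \(\mathcal H(\beta,M)\). Also \(B(\tau)\le2U\tau\). The proof of Theorem~\ref{thm:upper} therefore applies.

For the lower bound, the H\"older norm of \(p_\omega\) is at most
\[
C_\beta\int(1+|u|)^\beta|\phi_\omega(u)|\,du\le C_\beta\,a\,\bigl(2^\beta+2J\tau(1+U)^\beta\bigr)\le C_\beta\,a\,(2^\beta+2).
\]
This is at most \(M\) when \(a\) is small, so the proof of Theorem~\ref{thm:lower} applies.\qed

\subsection{Proof of Theorem~\ref{thm:L2}}
Let \(\tau=n^{-1/(2m)}\ge\tau_\circ\), and use the notation of the proof of Theorem~\ref{thm:oracle}. At a good frequency with \(\wh t\ge\tau\), the conditional variance of \(\wh A(u)\wh Q(su)\) is at most a constant times \(v(\wh t\,)\le k\tau^2\). Together with \eqref{eq:t} and \eqref{eq:A}, this bounds the conditional mean squared error at every good frequency by \(C\min(t,\tau)^2\). By Plancherel's identity,
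\[
\E\|\wh p_\tau-p\|_{L^2}^2\lesssim\int\min(|\phi|,\tau)^2\,du+\int_{|u|>n}|\phi|^2\,du+\frac1n\lesssim\tau^{2-1/(1+\beta)},
\]
which is the stated rate.

For the lower bound, use the densities of Section~\ref{sec:lb}, with \(U\) now defined by \(\Phi(U)=n^{-1/(2m)}\). Again take \(J=\lfloor U\rfloor\) and \(\tau=\Phi(U)/2\), and restrict \(\omega\) to \(\{1,e^{2\pi\i/g}\}^J\). Changing one coordinate affects the observations only when \(N\ge m\). For large \(n\), we have \(1+T_{l,\omega}\ge1/2\), so the resulting \(\chi^2\)-divergence is at most \(16\tau^{2m}\le1/(4n)\) per observation. The change alters \(\phi_\omega\) by at least \(c\tau^2\) in squared \(L^2\)-norm, and different coordinates act on disjoint frequency bands. Assouad's lemma (Tsybakov, 2009, Section~2.7.2) gives a risk of at least \(cJ\tau^2\asymp\tau^{2-1/(1+\beta)}\).\qed

\subsection{Proof of Theorem~\ref{thm:hidden}}
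\textbf{1. A pilot estimate.} Put \(U=n^{1/(2m(1+\beta)-1/k)}\), \(\tau=U^{-1-\beta}\) and \(\eps=n^{-1/2}\log n\). Then
\begin{equation}\label{eq:eps}
\eps^2\le\tau^{2m}U\log^2n=o(\tau^{2m-1}).
\end{equation}
The bounded random vectors
\[
V_i(u)=\bigl(e^{\i uX_i}\,\mathbf 1\{W_i=w\}/\P(W=w)\bigr)_{w\le r}
\]
have mean \(\mathcal P(z)\), where \(z=\phi(u)\). Let \(\overline V\) be their average over the first half of the sample. Let \(\wt z=\wt z(u)\) be a measurable minimiser of \(|\mathcal P-\overline V|\) on the closed unit disc, and put \(t=|\wt z|\).

Call \(u\) good if \(|\overline V-\mathcal P(z)|\le\eps\). Each \(u\) fails to be good with probability \(O(e^{-c\log^2n})\). All integrands below are bounded by powers of \(n\), so such frequencies contribute \(O(1/n)\), as in the proof of Theorem~\ref{thm:oracle}. At a good frequency, \(|\mathcal P(\wt z)-\mathcal P(z)|\le2\eps\).

By (H), the divided difference of \(\mathcal P\) is continuous on the closed bidisc and vanishes only at \((0,0)\). Fix a small disc about the origin. If \(z\) or \(\wt z\) lies outside it, then \(|\wt z-z|\lesssim\eps\le\tau\), and \(t\ge\sqrt\tau\) for large \(n\).

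Otherwise, write \(y=y(z)\) and \(\wt y=y(\wt z)\). The first coordinate of \(\Gamma\) gives \(|\wt y^{\,l_0}-y^{l_0}|\lesssim\eps=o(\tau^{l_0})\). If \(t<\tau\), this implies \(|z|\lesssim\tau\). If \(t\ge\tau\), it implies
\[
y=\zeta\,\wt y\,(1+\eta),\qquad \zeta^{l_0}=1,\qquad |\eta|\lesssim\eps t^{-l_0}=o(\tau/t).
\]
Since \(|\Gamma'(y)|\lesssim|y|^{l_0-1}\) near zero, it follows that \(|\Gamma(\zeta\wt y)-\Gamma(\wt y)|\lesssim\eps\).

If \(\zeta\ne1\), the last difference is of exact order \(t^l\), where \(l\) is the least element of \(S\) with \(\zeta^l\ne1\). Here \(l\le m\), and \(l\le m-1\) unless \(\zeta^g=1\). By \eqref{eq:eps}, we conclude that \(\zeta^g=1\) when \(t\ge\tau\), and that \(\zeta=1\) when \(t\ge\sqrt\tau\). In the latter case, \(|\wt z-z|\lesssim t|\eta|\lesssim\tau\).

We therefore estimate \(\phi(u)\) by \(0\) when \(t<\tau\), and by \(\wt z\) when \(t\ge\sqrt\tau\). At good frequencies, both errors are \(O(\tau)\).

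\textbf{2. The range \(\tau\le t<\sqrt\tau\).} Put \(\Gamma_-(y)=\sum_{l<m}c_ly^l\). Choose \(w\) with \(c_{m,w}\ne0\), and note that \(c_{m,1}=0\). The linear form
\[
\lambda(\mathbf v)=\frac1{c_{m,w}}\Bigl(\mathbf v_w-\frac{\Gamma_{-,w}'(\wt y)}{\Gamma_{-,1}'(\wt y)}\,\mathbf v_1\Bigr)
\]
has bounded coefficients. It satisfies \(\lambda(c_m)=1\) and \(\lambda(\Gamma_-'(\wt y))=0\).

For \(i\) in the second half of the sample, let \(D_i=\lambda(V_i-\Gamma_-(\wt y))\), and let \(\mu\) be its mean given the first half. At a good frequency, \(\zeta^g=1\), so \(\Gamma_-(y)=\Gamma_-(\wt y(1+\eta))\). Taylor's formula gives
\[
\mu=y^m+O(t^{m+1})+O(t^{l_0}|\eta|^2)=y^m\bigl(1+O(\tau/t)\bigr).
\]
The second equality uses \(t\le\tau/t\) and \(\eps^2t^{-l_0-m}\le(\tau/t)^{2m-1}\).

Let \(\wt Q\) be the average of \(D_{i_1}\cdots D_{i_k}\) over the \(k\)-element subsets of the second half. Choose \(s=\pm1\) so that \(g\) divides \(1-skm\), and replace \(\wt Q\) by its conjugate if \(s=-1\). Estimate \(\phi(u)\) by \(\wt A\wt Q\), where
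\[
\wt A=|\wt y|^{1-km}(\sg\wt y)^{1-skm}.
\]
Since \(\zeta^{1-skm}=1\), the conditional mean of this estimate is \(y(1+O(\tau/t))=z+O(\tau)\).

\textbf{3. The upper bound.} Estimate \(p(x)\) by the real part of the inverse Fourier transform of these estimates over \([-U,U]\). The truncation and the good frequencies contribute \(O(U\tau)\) to the conditional bias.

For the variance, expand each product after writing \(D_i=\mu+(D_i-\mu)\). Terms that involve different sets of observations are orthogonal. Centring in each observation is an orthogonal projection, so in bounding a term of degree \(j\ge1\) we may replace each \(D_i-\mu\) by \(\lambda(V_i)\). Given the labels, \(\prod\lambda(V_i)\) is a bounded function of \(u\) times \(e^{\i u\sum X_i}\), and \(\sum X_i\) has a density bounded by \(\|p\|_\infty\). By Plancherel's identity, the good frequencies in the range of step~2 contribute at most a constant times
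\[
\sum_{j=1}^kn^{-j}\int|\wt A|^2|\mu|^{2(k-j)}\,du\lesssim Uv(\tau)\lesssim U^2\tau^2 .
\]
The risk is thus \(O(U^2\tau^2)=O(U^{-2\beta})\).

\textbf{4. The lower bound.} Now take \(U,J,\tau,p_0,T_{l,\omega}\) and the priors from Section~\ref{sec:lb}. Since \(p_0(x)\asymp(1+x^2)^{-1}\), we have \(C^{-l}p_0\le p_0^{*l}\le C^lp_0\). Write the inverse of \(y(z)\) as \(z(y)=\sum_{l\ge1}b_ly^l\). Here \(b_1=1\), the \(b_l\) are real, and \(|b_l|+|c_l|\le C^l\). Redefine
\[
p_\omega=p_0+\sum_{l\ge1}b_l\,p_0^{*l}\,T_{l,\omega}=p_0\bigl(1+T_{1,\omega}+O(J\tau^2)\bigr).
\]
On the band about \(2aj\), its Fourier transform equals \(z(\tau\omega_j\phi_0(u-2aj))\), which has modulus at most \(2\tau\). So \(p_\omega\in\mathcal C(\beta,M)\) for large \(n\). Applying \(\mathcal P_w\) band by band shows that \(X\), given \(W=w\), has density
\[
f_w+\sum_{l\in S}c_{l,w}\,p_0^{*l}\,T_{l,\omega},
\]
where \(f_w\gtrsim p_0\) is the corresponding density under \(p_0\).

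The sum, and each of its truncations, is uniformly \(o(p_0)\). The terms with \(l<m\) do not depend on \(\omega\). By Minkowski's inequality, deleting the terms with \(l>m\) costs \(O(J\tau^{2m+2})=o(1/n)\) in \(\chi^2\)-divergence. For a small fixed \(\varkappa>0\), what remains can be written as
\[
\varkappa\,p_0^{*m}\bigl(1+\varkappa^{-1}c_{m,w}T_{m,\omega}\bigr)+h_w,
\]
where \(h_w\ge0\) does not depend on \(\omega\).

Revealing which of these two components produced each observation can only increase total variation distances. Put \(R=c_{m,W}/\varkappa\) for the first component and \(R=0\) for the second. Then Lemma~\ref{lem:mix} applies. The extra term \(O(J\tau^2)\) in \(p_\omega(0)\) is \(o(J\tau)\), so step~3 of Section~\ref{sec:lb} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:det}}
Let \(\chi\) be the characteristic function of a centred normal density whose variance is large enough for it to lie in \(\mathcal C(\beta,M)\). For \(\phi_\omega\) as in Section~\ref{sec:lb}, \(\eta>0\) and \(b\in\R\), the function
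\[
\bigl(\phi_\omega(u)+\eta e^{\i bu}\chi(u)\bigr)/(1+\eta)
\]
is the characteristic function of a density in \(\mathcal C(\beta,M)\). It vanishes at \(u\) only if \(u\ne0\), \(\phi_\omega(u)\ne0\), and
\[
\eta=|\phi_\omega(u)|/\chi(u),\qquad bu\in\arg(-\phi_\omega(u))+2\pi\mathbb Z .
\]
These pairs \((\eta,b)\) lie on countably many piecewise smooth curves, so they form a null set of the plane. Hence \(p_\omega\) is a limit, uniformly and in \(L^1\), of densities in \(\mathcal C^*(\beta,M)\).

For fixed \(n\), the laws of the sample then converge in total variation. The class is uniformly bounded, so estimators may be assumed bounded, and their risks converge too. Thus \(R_n(\mathcal C^*(\beta,M))\) is at least the minimax risk over the family \(\{p_\omega\}\). Together with Corollary~\ref{cor:rates}, this proves (ii).

For (i), let \(d=\gcd S\). Take \(J=1\), a small fixed \(\tau\), and \(\omega_1\in\{1,e^{2\pi\i/d}\}\). By \eqref{eq:conv}, the two densities give the same law of \((N,X)\), but their values at zero differ.\qed

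\appendix
\section{Comparison of two mixtures}
We use the notation \(T_{m,\omega}\) and \(\pi_\delta\) of Section~\ref{sec:lb}.

\begin{lemma}\label{lem:mix}
Assume \eqref{eq:J}. Let \(\Q_*\) be a probability measure, possibly depending on \(n\), that carries real random variables \(R\) and \(X\). Suppose that \(R\) is bounded, that its law does not depend on \(n\), and that \(\sigma^2=\E_*R^2>0\). Suppose also that, given any nonzero value of \(R\), the variable \(2aX\) is uniform modulo \(2\pi\). Put \(d\Q_\omega=(1+R\,T_{m,\omega}(X))\,d\Q_*\). Then, for \(0<\delta\le1/2\),
\[
\limsup_{n\to\infty}\ \mathrm{TV}\Bigl(\int\Q_\omega^{\otimes n}\,d\pi_0,\ \int\Q_\omega^{\otimes n}\,d\pi_\delta\Bigr)\le C\delta,
\]
where \(C\) does not depend on \(\delta\).
\end{lemma}

\begin{proof}
Identify \(\mathbb C\) with \(\R^2\), with inner product \(\langle\cdot,\cdot\rangle\). Put
\[
Y_j=\sqrt2\,\sigma^{-1}R\,e^{2\i ajX},\qquad \theta=\sqrt{2n}\,\sigma\tau^m .
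\]
Under \(\Q_*\), the \(2J\) real coordinates of \(Y_1,\dots,Y_J\) are bounded, centred and orthonormal. By \eqref{eq:J}, \(\theta\lesssim1\) and \(J\theta^{2k}\lesssim1\). The perturbation of the density is
\[
\Delta=R\,T_{m,\omega}(X)=\theta n^{-1/2}\sum_j\langle\omega_j^m,Y_j\rangle .
\]
It satisfies \(n\E_*\Delta^2=J\theta^2\) and \(|\Delta|\le\rho\), where \(\rho=CJ\tau^m\). Note that \(\rho J\to0\). Let \(Z_j\) be \(n^{-1/2}\) times the sum of \(Y_j\) over the sample.

\textbf{1. The likelihood.} We compare the likelihood ratio \(L_\omega=\prod_i(1+\Delta_i)\) with
\[
\wt L_\omega=\exp\Bigl(\sum_i\Delta_i-\frac{J\theta^2}2\Bigr)=\prod_j\exp\Bigl(\theta\langle\omega_j^m,Z_j\rangle-\frac{\theta^2}2\Bigr).
\]
Taylor's formula gives
\[
\log\E_*e^{\Delta}=\bigl(\tfrac12+O(\rho)\bigr)\E_*\Delta^2,\qquad
\log\E_*\bigl[\sqrt{1+\Delta}\,e^{\Delta/2}\bigr]=\bigl(\tfrac14+O(\rho)\bigr)\E_*\Delta^2 .
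\]
Hence both \(\E_*\wt L_\omega\) and \(\E_*(L_\omega\wt L_\omega)^{1/2}\) equal \(e^{O(\rho J)}\). It follows that \(\E_*(L_\omega^{1/2}-\wt L_\omega^{1/2})^2\to0\). By the Cauchy--Schwarz inequality, \(\E_*|L_\omega-\wt L_\omega|\to0\), uniformly in \(\omega\).

The mixtures of \(\wt L_\omega\) factorise:
\[
\frac{\int\wt L_\omega\,d\pi_\delta}{\int\wt L_\omega\,d\pi_0}=\prod_j\bigl(1+\delta q(Z_j)\bigr)=:e^\Lambda,\qquad
q(z)=\frac{\sum_{\zeta^g=1}(\Re\zeta)\,e^{\theta\langle\zeta^m,z\rangle}}{\sum_{\zeta^g=1}e^{\theta\langle\zeta^m,z\rangle}} .
\]
Write \(\E_0\) for expectation under the first mixture. By the \(L^1\) approximation above, the total variation distance equals \(\E_0(1-e^\Lambda)_++o(1)\). Since \(|q|\le1\), it is at most
\begin{equation}\label{eq:tv}
\delta\,\E_0\Bigl|\sum_jq(Z_j)\Bigr|+\delta^2\sum_j\E_0\,q(Z_j)^2+o(1).
\end{equation}

\textbf{2. The arithmetic.} For \(0\le h<k\), the expression \((\Re\zeta)\langle\zeta^m,z\rangle^h\) is a linear combination of powers \(\zeta^{jm\pm1}\) with \(|j|<k\). By the definition of \(k\), and because \(g\ge2\), none of these exponents is divisible by \(g\). Each such power therefore sums to zero over the \(g\)-th roots of unity.

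So the terms of degree below \(k\) in the Taylor series of the numerator of \(q\) vanish. The denominator is at least \(g\), by Jensen's inequality and \(\sum\zeta^m=0\). Thus
\[
|q(z)|\le(\theta|z|)^ke^{\theta|z|}.
\]
Let \(G_j\) be \(\theta\omega_j^m\) plus an independent standard Gaussian vector in \(\R^2\). Under \(\pi_0\), the \(G_j\) are independent, and \(q(G_j)\) is the conditional mean of \(\Re\omega_j\) given \(G_j\). Therefore
\begin{equation}\label{eq:G}
\E\,q(G_j)=0,\qquad \E\,q(G_j)^2\lesssim\theta^{2k}.
\end{equation}

\textbf{3. Normal approximation for pairs.} Fix \(\omega\). Under \(\Q_\omega\), the mean of \(Y_j\) is exactly \(\theta n^{-1/2}\omega_j^m\). A product of two sines or cosines involves at most four exponentials, and the Fourier coefficients of \(T_{m,\omega}\) have modulus at most \(\tau^m\le n^{-1/2}\). Hence each entry of the covariance matrix of \((Y_j)_{j\le J}\) is within \(O(n^{-1/2})\) of the corresponding entry of the identity.

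The derivatives of \(q\) up to order three are bounded uniformly in \(n\). Following Lindeberg, replace the \(n\) summands of \((Z_j,Z_{j'})\) one at a time by Gaussian vectors with the same mean and with covariance \(1/n\) times the identity. (When \(j=j'\), do this for \(Z_j\) alone.) By Taylor's formula, each replacement changes the expectation of \(q(Z_j)q(Z_{j'})\) by \(O(n^{-3/2})\). Averaging over \(\pi_0\) gives
\[
\E_0\,q(Z_j)q(Z_{j'})=\E\,q(G_j)q(G_{j'})+O(n^{-1/2}),\qquad 1\le j,j'\le J .
\]
By \eqref{eq:G} and \eqref{eq:J}, both \(\E_0\bigl(\sum_jq(Z_j)\bigr)^2\) and \(\sum_j\E_0\,q(Z_j)^2\) are
\[
O\bigl(J\theta^{2k}+J^2n^{-1/2}\bigr)=O(1).
\]
Substituting this into \eqref{eq:tv} proves the lemma.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} \textbf{2}, 25--75.
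\item Belomestny, D., Morozova, E. and Panov, V. (2024). Decompounding under general mixing distributions. arXiv:2405.05419.
\item B{\o}gsted, M. and Pitts, S. M. (2010). Decompounding random sums: a nonparametric approach. \emph{Ann. Inst. Statist. Math.} \textbf{62}, 855--872.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} \textbf{24}, 2524--2535.
\item Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} \textbf{31}, 1054--1074.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} \textbf{39}, 1012--1041.
\item Coca, A. J. (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.
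\item Delaigle, A. and Zhou, W.-X. (2015). Nonparametric and parametric estimators of prevalence from group testing data with aggregated covariates. \emph{J. Amer. Statist. Assoc.} \textbf{110}, 1785--1796.
\item Duval, C. and Kappus, J. (2017). Nonparametric adaptive estimation for grouped data. \emph{J. Statist. Plann. Inference} \textbf{182}, 12--28.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the \(L_r\) norm of a regression function. \emph{Probab. Theory Related Fields} \textbf{113}, 221--253.
\item Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. \emph{Econometric Theory} \textbf{18}, 420--468.
\item Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. \emph{Statist. Probab. Lett.} \textbf{77}, 1091--1097.
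\item Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Statist.} \textbf{7}, 307--330.
\item Prokhorov, A. V. and Ushakov, N. G. (2002). On the problem of reconstructing a summands distribution by the distribution of their sum. \emph{Theory Probab. Appl.} \textbf{46}, 420--430.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van Es, B., Gugushvili, S. and Spreij, P. (2007). A kernel type nonparametric density estimator for decompounding. \emph{Bernoulli} \textbf{13}, 672--694.
\item Wall, C. T. C. (2004). \emph{Singular Points of Plane Curves}. Cambridge University Press.
\end{list}

\end{document}
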